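# On minimization of cubic functions over closed convex sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Frank–Wolfe theorem is known for cubic functions in Euclidean spaces, and for quadratic functions with a Legendre form in Hilbert spaces. We prove a common extension. A continuous cubic function with Legendre Hessians on a nonempty polyhedron in a Hilbert space attains its infimum there as soon as it is bounded below on every ray of the polyhedron. The Legendre property can be weakened to a closed range condition. Without any topological hypothesis, a finite infimum of a cubic function over a polyhedron still equals the infimum over one translate of the lineality space, where the function is a convex quadratic. Both results follow from a minimum principle for cubic functions with Legendre Hessians on closed convex sets with nonempty interior. Conversely, consider sets with nonempty interior defined by finitely many convex quadratic inequalities in an infinite-dimensional Hilbert space. Among these, only polyhedra have the property that every cubic function with Legendre Hessians attains its infimum when it is finite.

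**Keywords:** Cubic program, Hilbert spaces, Legendre form, Frank–Wolfe theorem, Eaves theorem, solution existence

## 1. Introduction

This paper studies the existence of solutions to the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Delta\subset H, \tag{CP}$$

where $H$ is a real Hilbert space, $\Delta$ is nonempty, closed and convex, and $f$ is a *cubic function*, that is, a continuous polynomial of degree at most three. A *polyhedron* is the solution set of finitely many linear inequalities. A *ray* is a set $\{x+tv: t\ge0\}$.

The subject goes back to Frank and Wolfe [1] in 1956. In 1971, Eaves [2] showed that it suffices to test boundedness on rays.

**Theorem 1.1** (Frank–Wolfe, Eaves). *A quadratic function that is bounded below on every ray of a nonempty polyhedron in $\mathbb R^n$ attains its infimum on that polyhedron.*

In 1982, Andronov, Belousov and Shironin [3] raised the degree by one. A detailed proof is given by Klatte [4].

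**Theorem 1.2.** *A cubic function that is bounded below on a nonempty polyhedron in $\mathbb R^n$ attains its infimum there.*

The ray test also holds for cubic functions in $\mathbb R^n$ (see [3], [4]). The degree cannot be raised again, as the function $(x_1x_2-1)^2+x_1^2$ shows.

Other work enlarges the class of feasible sets. Kummer [5] proved the sufficiency in the next statement, and Martínez-Legaz, Noll and Sosa [6] proved the necessity.

**Theorem 1.3.** *Let $B\subset\mathbb R^n$ be nonempty and compact, and let $K\subset\mathbb R^n$ be a closed convex cone. Every quadratic function bounded below on $B+K$ attains its infimum there if and only if $K$ is polyhedral.*

For quadratic objectives, Luo and Zhang [7] allowed one convex quadratic constraint, and Lee, Li and Pham [8] recently allowed one convex polynomial constraint. Nghi and Tam [9], [10] gave sufficient conditions for cubic objectives on non-polyhedral sets. Del Pia and Sommerfeld [11] treated integer variables. All these results are finite-dimensional.

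In Hilbert spaces, the basic result is due to Bonnans and Shapiro [12].

**Theorem 1.4.** *Let $f$ be quadratic with a Legendre form, and let $\Delta$ be a nonempty polyhedron. If $f$ is bounded below on $\Delta$, then (CP) has a solution.*

Dong and Tam [13] extended it to convex quadratic constraints under a condition on the recession directions. Tran, Nguyen and Le [14] then extended it to asymptotically linear sets. In these results the objective is quadratic, and the Legendre property supplies the compactness.

Two questions arise. Does Theorem 1.2 hold in infinite dimensions? What remains true when there is no compactness at all? To our knowledge, no infinite-dimensional version of Theorem 1.2 has been published. The Hessian of a cubic function varies with the point and can degenerate on the boundary. Moreover, eliminating the unconstrained variables can produce a function that is not even semialgebraic (Example 3.1).

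We answer both questions.

- Theorem 3.1 is a minimum principle on any closed convex set with nonempty interior. If $f$ has Legendre Hessians in the interior and is bounded below on rays, then its infimum is attained or equals its infimum over the boundary.
- Theorem 3.2 proves the Frank–Wolfe and Eaves theorems for cubic functions on polyhedra in $H$, under a closed range condition that is weaker than the Legendre property. It contains Theorems 1.1, 1.2 and 1.4. It also bounds the norm of a solution linearly in the linear term of $f$.
- Theorem 3.3 needs no assumption on the Hessians and no topology. A finite infimum over a polyhedron is always the infimum over one maximal affine subspace of it. Thus a bounded cubic program on a polyhedron can fail to be solvable only because an unconstrained convex quadratic program does.
- Theorems 3.4 and 3.5 are converses in infinite dimensions. Polyhedrality is necessary for the Legendre theorem among convex quadratically constrained sets with nonempty interior. It is necessary for the reduction in Theorem 3.3 among closed convex sets whose lineality space has finite codimension.

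The use of the Legendre property to obtain a nonzero weak limit of $x^k/\|x^k\|$ comes from [12]–[14], and completion in an energy norm is classical. The main new tool is the inequality of Lemma 2.3, which requires Hessians at interior points only. A related rigidity of cubics in $\mathbb R^n$, the convexity of their set of local minimizers, was found by Ahmadi and Zhang [15].

## 2. Preliminaries

On a real vector space $X$, a *cubic function* is the sum of a constant and of the diagonals of a linear, a bilinear and a trilinear form. On a Hilbert space, these forms and the functionals defining a polyhedron are assumed continuous. We write

$$f(x+h)=f(x)+f'(x)h+\tfrac12q_x(h)+f_3(h),$$

where $f_3$ is the homogeneous cubic part of $f$. The quadratic form $q_x$ is the *Hessian* at $x$, and it depends affinely on $x$. For $c\in H$ we put $f_c=f+\langle c,\cdot\rangle$. Weak convergence is denoted by $\rightharpoonup$, and $\inf\varnothing=+\infty$.

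**Definition 2.1** (see [12], [16]). A continuous quadratic form $q$ on $H$ is a *Legendre form* if it is sequentially weakly lower semicontinuous, and $x^k\rightharpoonup x$ together with $q(x^k)\to q(x)$ implies $x^k\to x$.

**Definition 2.2.** The *recession cone* of a nonempty convex set $\Delta$ is
$$0^+\Delta=\{v:\Delta+tv\subset\Delta\ \ \forall t\ge0\},$$
and its *lineality space* is $L=0^+\Delta\cap(-0^+\Delta)$. For $x\in\Delta$ and $v\in0^+\Delta$, we call $x+L$ a *flat* and $x+\mathbb R_+v+L$ a *half-flat* of $\Delta$. The choice $v=0$ is allowed.

For a nonempty polyhedron $\{x:a_i(x)\le b_i,\ i=1,\dots,m\}$, the space $L=\bigcap_i\ker a_i$ has finite codimension. If $\Delta\subset H$ is closed and convex, then $0^+\Delta$ contains the direction of every ray in $\Delta$. It also contains every weak limit of $x^k/\|x^k\|$ with $x^k\in\Delta$ and $\|x^k\|\to\infty$ [14, Lemma 2.2].

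Recall that a bounded operator $A$ has closed range if and only if it is bounded below on $(\ker A)^\perp$. If $A$ is self-adjoint and positive semidefinite, this means that $\langle Ay,y\rangle\ge\alpha\|y\|^2$ on $(\ker A)^\perp$ for some $\alpha>0$. The following facts are standard.

**Lemma 2.1.** *Let $q$ be a continuous quadratic form on $H$.*

*(a) If $q$ is Legendre, $\|v^k\|=1$, $v^k\rightharpoonup v$ and $\limsup q(v^k)\le0$, then $v\ne0$ and $q(v)\le0$.*

*(b) If $q(z)\ge\alpha\|z\|^2$ on a closed subspace $Z$ of finite codimension, where $\alpha>0$, then $q$ is Legendre.*

*(c) If $q$ is Legendre, then the self-adjoint operator $A$ representing $q$ on any closed subspace has closed range.*

*Proof.* (a) We have $q(v)\le\liminf q(v^k)\le0$. If $v=0$, then $q(v^k)\to q(v)$, so $v^k\to0$, which is impossible.

(b) Let $P$ be the orthogonal projection onto $Z$. Since $I-P$ has finite rank, $q-q\circ P$ is sequentially weakly continuous. On $Z$, the function $q^{1/2}$ is an equivalent Hilbert norm. Both conditions of Definition 2.1 follow.

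(c) Otherwise there are unit vectors $v^k\perp\ker A$ in that subspace with $Av^k\to0$ and $v^k\rightharpoonup v$. Then $Av=0$ and $v\perp\ker A$, so $v=0$. This contradicts (a). ∎

**Lemma 2.2.** *Let $\Delta\subset X$ be a nonempty convex set with lineality space $L$, and let the cubic function $f$ be bounded below on every ray in $\Delta$.*

*(a) On $L$ we have $f_3=0$ and $q_x\ge0$ for every $x\in\Delta$.*

*(b) If $x\in\Delta$, $y\in L$ and $q_x(y)=0$, then $f$ is constant on $x+\mathbb Ry$.*

*(c) If $a$ is an algebraic interior point of $\Delta$, then for each $x\in X$ there is $M>0$ with $|q_x|\le Mq_a$ on $L$.*

*Proof.* For $x\in\Delta$ and $y\in L$, the polynomial $t\mapsto f(x+ty)$ is bounded below on $\mathbb R$. This gives (a) and (b). For (c), choose $\varepsilon>0$ with $a\pm\varepsilon(x-a)\in\Delta$. By (a), $q_a\pm\varepsilon(q_x-q_a)\ge0$ on $L$. ∎

The next lemma uses one boundary value to eliminate the third-order term from Taylor's formula.

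**Lemma 2.3.** *Let $\Delta\subset H$ be closed and convex. Let $g$ be a cubic function with Hessians $q_x$, such that $g\ge0$ on the boundary $\partial\Delta$ and $g_3\ge0$ on $0^+\Delta$. For $a\in\operatorname{int}\Delta$ and $x\in\Delta$, put*
$$h=x-a,\qquad\theta=\theta(a,x)=\inf\{s>0:a+h/s\in\Delta\}\in[0,1].$$
*Then*
$$g(x)\ge(1-\theta^3)g(a)+(1-\theta^2)g'(a)h+\tfrac12(1-\theta)q_a(h). \tag{1}$$
*In particular, if $g(x)<0$, then*
$$q_a(h)\le6\max\{-g(a),0\}+4\|g'(a)\|\,\|h\|. \tag{2}$$

*Proof.* The left side of (1) minus the right side equals
$$\theta^3g(a)+\theta^2g'(a)h+\tfrac12\theta q_a(h)+g_3(h).$$
If $\theta>0$, this is $\theta^3g(a+h/\theta)$, and $a+h/\theta\in\partial\Delta$. If $\theta=0$, it is $g_3(h)$, and $h\in0^+\Delta$. In both cases it is nonnegative.

If $g(x)<0$, then (1) forces $\theta<1$. Dividing by $1-\theta$ gives
$$(1+\theta+\theta^2)g(a)+(1+\theta)g'(a)h+\tfrac12q_a(h)<0,$$
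and (2) follows. ∎

## 3. Main results

We begin with the minimum principle. It does not assume that $f$ is weakly lower semicontinuous, and Legendre Hessians do not imply this property. For instance, $\|x\|^2-2\sum_nx_n^3$ has Legendre Hessians on $\ell^2$, but it equals $-1$ at each standard basis vector.

**Theorem 3.1.** *Let $\Delta\subset H$ be closed and convex with nonempty interior. Let $f$ be a cubic function whose Hessian is Legendre at every point of $\operatorname{int}\Delta$. Then there is $\kappa>0$ such that, for every $c\in H$, the following holds. If $f_c$ is bounded below on every ray in $\Delta$ and*
$$\inf_\Delta f_c<\inf_{\partial\Delta}f_c, \tag{3}$$
*then $f_c$ attains its infimum on $\Delta$ at a point of norm at most $\kappa(1+\|c\|)$.*

*Proof.* Call $c$ *admissible* if it satisfies both hypotheses. We may assume that such a $c$ exists. Then $f_3\ge0$ on $0^+\Delta$. By Lemma 2.2,
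$$N=\{v\in L:q_x(v)=0\ \ \forall x\in\Delta\}$$
is a closed subspace, and every admissible $f_c$ is invariant on $\Delta$ under translations by $N$.

Fix $p\in\Delta$. For admissible $c$, put
$$\mu_c=\min\Big\{\inf_{\partial\Delta}f_c,\ f_c(p)+1\Big\},\qquad S_c=\{x\in\Delta\cap N^\perp:f_c(x)<\mu_c\}.$$
By (3), $\mu_c$ is finite, $S_c$ is nonempty, and $\inf_{S_c}f_c=\inf_\Delta f_c$. Lemma 2.3 applies to $g=f_c-\mu_c$.

*Step 1. There is $\kappa$ such that $\|x\|\le\kappa(1+\|c\|)$ for all admissible $c$ and all $x\in S_c$.*

Suppose not. Then there are admissible $c^k$ and points $x^k\in S_{c^k}$ with $\|x^k\|/(1+\|c^k\|)\to\infty$. We may assume that
$$v^k:=x^k/\|x^k\|\rightharpoonup v\in0^+\Delta\cap N^\perp.$$
Let $a\in\operatorname{int}\Delta$. Since $\mu_c-f_c(a)\le f_c(p)+1-f_c(a)$, inequality (2) gives
$$q_a(x^k-a)\le C_a(1+\|c^k\|)(1+\|x^k\|),$$
with $C_a$ independent of $k$. Dividing by $\|x^k\|^2$, we obtain $\limsup q_a(v^k)\le0$. By Lemma 2.1(a), $v\ne0$ and $q_a(v)\le0$. As $\operatorname{int}\Delta$ is dense in $\Delta$,
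$$q_x(v)\le0\qquad\forall x\in\Delta. \tag{4}$$

Take any admissible $c$ and any $x\in S_c$. The set $I=\{t:x+tv\in\Delta\}$ is a closed interval containing $[0,\infty)$. By (4), the function $t\mapsto f_c(x+tv)$ is concave on $I$. It is bounded below on $[0,\infty)$, so it is nondecreasing on $I$.

If $I$ had a left endpoint $t_0$, then $x+t_0v$ would be a boundary point with value at most $f_c(x)<\mu_c$. This is impossible, so $I=\mathbb R$ and $v\in L$. Now (4) and Lemma 2.2(a) give $v\in N$, contradicting $0\ne v\in N^\perp$.

*Step 2. The infimum is attained.*

Fix an admissible $c$, and put $g=f_c-\mu_c$ and $\gamma=\inf_\Delta g<0$. By Step 1, $\gamma$ is finite, and there are $x^k\in S_c$ with
$$g(x^k)\to\gamma,\qquad x^k\rightharpoonup\bar x,\qquad\|\bar x\|\le\kappa(1+\|c\|).$$

Fix $a\in\operatorname{int}\Delta$. Since $\{x^k\}$ is bounded, (1) gives $g(x^k)\ge-C(1-\theta(a,x^k))$ for some $C>0$. Hence there is $\rho\in(0,1)$ with $\theta(a,x^k)\le\rho$ for large $k$. These points $x^k$ lie in $a+\rho(\Delta-a)$, which is a closed convex subset of $\operatorname{int}\Delta$. Therefore $\bar x\in\operatorname{int}\Delta$.

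We can now apply (1) with $a=\bar x$ and $x=x^k$. Along a subsequence, $\theta(\bar x,x^k)\to\theta\in[0,1]$. Also $g'(\bar x)(x^k-\bar x)\to0$ and $\liminf q_{\bar x}(x^k-\bar x)\ge0$. Thus
$$0>\gamma\ge(1-\theta^3)g(\bar x).$$
It follows that $g(\bar x)<0$, and then $g(\bar x)\le(1-\theta^3)g(\bar x)\le\gamma$. So $\bar x$ is a minimizer. ∎

Now let $\Delta=\{x\in H:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}$ be nonempty. Let $A_x:L\to L$ be the self-adjoint operator representing $q_x$ on the lineality space $L$.

**Condition (R).** *The operator $A_x$ has closed range for every $x\in\Delta$.*

By Lemma 2.1(c), this holds if the Hessians are Legendre on $\Delta$. It also allows infinite-dimensional kernels that change from one face to another.

**Theorem 3.2.** *Let $f$ be a cubic function and $\Delta\subset H$ a nonempty polyhedron satisfying (R). Then there is $\kappa>0$ such that, for every $c\in H$, the following are equivalent:*

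*(i) $f_c$ is bounded below on every ray in $\Delta$;*

*(ii) $f_c$ is bounded below on $\Delta$;*

*(iii) $f_c$ attains its infimum on $\Delta$ at a point of norm at most $\kappa(1+\|c\|)$.*

*Proof.* Only (i) ⇒ (iii) needs proof, and we may assume that some $c$ satisfies (i). We use induction on $m\ge0$, for all Hilbert spaces at once. Discard the inequalities with $a_i=0$, and put $\Delta_i=\{x\in\Delta:\langle a_i,x\rangle=b_i\}$. Then $\partial\Delta=\bigcup_i\Delta_i$.

After a translation, each nonempty $\Delta_i$ is a polyhedron in $a_i^\perp$ defined by fewer inequalities. It has the same lineality space and the same operators $A_x$. The restriction replaces $c$ by its projection, up to an additive constant in the objective. By induction, the theorem holds on each nonempty $\Delta_i$. This proves (iii), with a common constant, for all $c$ that satisfy (i) but not (3).

It remains to treat those $c$ that satisfy (i) and (3). This is the only case when $m=0$. By (3), there is a point $a\in\operatorname{int}\Delta$, which we fix independently of $c$. Put $N=\ker A_a\subset L$. By Lemma 2.2(b) and (c), $f_c$ is invariant on $\Delta$ under translations by $N$. Since $\Delta=(\Delta\cap N^\perp)+N$, both (i) and (3) remain valid for the polyhedron $\Delta\cap N^\perp$ in the space $N^\perp$.

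By (R) and Lemma 2.2(a), $q_a\ge\alpha\|\cdot\|^2$ on $L\cap N^\perp$ for some $\alpha>0$. For any $x\in\operatorname{int}\Delta$, Lemma 2.2(c) gives $q_a\le Mq_x$ on $L$ for some $M>0$. The subspace $L\cap N^\perp$ has finite codimension in $N^\perp$. Hence $q_x$ is Legendre on $N^\perp$ by Lemma 2.1(b). Theorem 3.1, applied in $N^\perp$, gives (iii). ∎

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, the set $C$ of all $c$ for which $f_c$ attains its infimum on $\Delta$ is closed and convex. The optimal value $V(c)$ is Lipschitz on bounded subsets of $C$.*

*Proof.* Convexity follows from (ii). By (iii), $|V(c)-V(c')|\le\kappa(1+r)\|c-c'\|$ for $c,c'\in C$ of norm at most $r$. If $c^k\in C$ and $c^k\to c$, then $V(c^k)$ is bounded and $f_c\ge\liminf V(c^k)$ on $\Delta$. So $c\in C$. ∎

**Remark 3.1.** Suppose that $f$ is bounded below on $\Delta$. Then (R) is necessary and sufficient for every $f_c$ to attain its infimum, when finite, on every nonempty polyhedron $\Delta'\subset\Delta$ with lineality space $L$.

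Sufficiency is Theorem 3.2. Conversely, suppose that $A=A_x$ does not have closed range. Since $A$ is positive semidefinite, $A^{1/2}$ exists, and its range is not closed either. Take $w$ in the closure of that range but outside it, and put $c=-\nabla f(x)-A^{1/2}w$. For $y\in L$,
$$f_c(x+y)=f_c(x)-\tfrac12\|w\|^2+\tfrac12\|A^{1/2}y-w\|^2.$$
The infimum over the polyhedron $x+L$ is finite and is not attained.

The next theorem shows that non-attainment on a flat is the only possible obstruction.

**Theorem 3.3.** *Let $f$ be a cubic function on an arbitrary real vector space $X$, and let $\Delta\subset X$ be a nonempty polyhedron with lineality space $L$. The following are equivalent:*

*(i) $f$ is bounded below on every half-flat of $\Delta$;*

*(ii) $f$ is bounded below on $\Delta$;*

*(iii) there is $\bar x\in\Delta$ with $\inf_\Delta f=\inf_{\bar x+L}f>-\infty$.*

*In this case $f$ is a convex quadratic function on each flat. If, in addition, it attains its infimum on each flat, then it attains its infimum on $\Delta$.*

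*Proof.* The last two assertions follow from Lemma 2.2(a) and (iii), and (iii) ⇒ (ii) ⇒ (i) is clear. We prove (i) ⇒ (iii) by induction on the number of inequalities $a_i(x)\le b_i$. We may assume that all $a_i\ne0$.

Define $\Delta_i$ as before. The half-flats of $\Delta_i$ are half-flats of $\Delta$. So the induction hypothesis gives (iii) unless
$$\inf_\Delta f<\inf_{\bigcup_i\Delta_i}f. \tag{5}$$
Assume (5), which is automatic if there are no inequalities. Then some point satisfies all the inequalities strictly, and we translate it to the origin.

Write $X=E\oplus L$ with $E$ finite-dimensional, and give $E$ a Euclidean norm. Then $\Delta=D+L$, where $D=\Delta\cap E$ has $0$ in its interior, and $\bigcup_i\Delta_i=\partial D+L$. Every ray in $\Delta$ lies in a half-flat, so Lemma 2.2 applies. It gives
$$f(u+y)=f(u)+f'(u)y+\tfrac12q_u(y)\qquad(u\in E,\ y\in L), \tag{6}$$
and it shows that $|y|=q_0(y)^{1/2}$ is a seminorm on $L$.

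We claim that the terms of (6) are bounded in this seminorm. Let $u\in D$. Lemma 2.2(c) gives $0\le q_u(y)\le M_u|y|^2$. The number $\beta_u=f(u)-\inf_{u+L}f$ is finite, and
$$\beta_u+tf'(u)y+\tfrac12t^2q_u(y)\ge0\qquad\forall t\in\mathbb R.$$
Hence $(f'(u)y)^2\le2\beta_uM_u|y|^2$.

The maps $u\mapsto f'(u)|_L$ and $u\mapsto q_u|_L$ are polynomials on $E$, of degrees at most two and one. Since $D$ has interior points, their coefficients are linear combinations of finitely many of their values on $D$. These coefficients are therefore linear and quadratic forms bounded in $|\cdot|$. By polarization, the associated bilinear forms are bounded too.

Let $Y$ be the Hilbert space obtained by completing $L/\{y:|y|=0\}$. The coefficients pass to the quotient and extend to $Y$. So (6) defines a continuous cubic function $\hat f$ on $E\oplus Y$. By density,
$$\inf_{u+Y}\hat f=\inf_{u+L}f\qquad\forall u\in E. \tag{7}$$

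We check the hypotheses of Theorem 3.1 for $\hat f$ on $\hat\Delta=D+Y$, with $c=0$.

- Every ray in $\hat\Delta$ lies in a set $u+\mathbb R_+v+Y$ with $u\in D$ and $v\in0^+D$. By (i) and (7), $\hat f$ is bounded below on it.
- Conditions (5) and (7) give (3).
- For $u\in\operatorname{int}D$, Lemma 2.2(c) gives $q_u\ge\alpha_uq_0$ on $L$ with $\alpha_u>0$. So the Hessian of $\hat f$ at any point of $u+Y$ is at least $\alpha_u|\cdot|^2$ on $Y$. It is Legendre by Lemma 2.1(b).

Thus $\hat f$ has a minimizer $\bar u+\bar y$ on $\hat\Delta$. By (7), statement (iii) holds with $\bar x=\bar u$. ∎

We turn to the converses. Bounded closed convex sets satisfy the asymptotic linearity condition of [14] trivially. So the next theorem, applied to a ball, also shows that the existence theorem of [14] does not carry over to cubic functions.

**Theorem 3.4.** *Let $H$ be infinite-dimensional. Suppose that*
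$$\Delta=\{x\in H:g_i(x):=\tfrac12\langle Q_ix,x\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ i=1,\dots,m\}$$
*has nonempty interior, where the $Q_i$ are bounded, self-adjoint and positive semidefinite. The following are equivalent:*

*(i) every cubic function that is bounded below on $\Delta$ and has a Legendre Hessian at every point of $\Delta$ attains its infimum on $\Delta$;*

*(ii) $\Delta$ is a polyhedron.*

*Proof.* Theorem 3.2 gives (ii) ⇒ (i). Suppose that $\Delta$ is not a polyhedron, and translate so that $0\in\operatorname{int}\Delta$.

Replace each constraint that by itself defines a polyhedron by linear constraints. Then delete redundant constraints one at a time. Each remaining $g_i$ has $g_i(0)<0$. Otherwise this convex quadratic would have a local maximum equal to zero at the origin, and would vanish identically. After scaling, $\alpha_i=-1$ for all $i$. Some $Q_i$ is nonzero.

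*Case 1. All $Q_i$ have finite rank.* We adapt the counterexample in [7]. Choose a unit vector $e$ with $Q_ie=0$ and $\langle c_i,e\rangle=0$ for all $i$, and assume $Q_1\ne0$.

Some point violates only the first constraint. The segment joining it to $0$ contains a point $p$ with $g_1(p)=0$ and $g_i(p)<0$ for $i\ne1$. Put $\ell(x)=-g_1'(p)(x-p)$, so that
$$g_1(x)=\tfrac12\langle Q_1(x-p),x-p\rangle-\ell(x).$$
Since $g_1(0)<0$, we have $g_1'(p)\ne0$. If $Q_1$ vanished on $\ker g_1'(p)$, then $g_1$ would be a function of $\ell$ alone, and $\{g_1\le0\}$ would be a polyhedron. Hence there are $d$ and $w$ with
$$g_1'(p)d=0,\qquad\langle Q_1d,d\rangle=2,\qquad g_1'(p)w=-1.$$

Put $\xi(x)=\frac12\langle Q_1d,x-p\rangle$ and $\eta(x)=\langle e,x-p\rangle$. The Cauchy–Schwarz inequality gives $\xi^2\le\ell$ on $\Delta$. Define
$$f(x)=\ell(x)\eta(x)^2-2\xi(x)\eta(x)+1+\operatorname{dist}(x,p+\mathbb Re)^2.$$
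Each Hessian of $f$ differs from $2\|\cdot\|^2$ by a form of finite rank, so it is Legendre. On $\Delta$,
$$f\ge(\xi\eta-1)^2+\operatorname{dist}(\cdot,p+\mathbb Re)^2>0,$$
because $\xi=0$ on $p+\mathbb Re$.

Fix $\lambda>1$. At the point $p+sd+\lambda s^2w$ we have
$$\ell=\lambda s^2,\qquad\xi=s+O(s^2),\qquad g_1=(1-\lambda)s^2+O(s^3).$$
So this point is feasible for small $s>0$. Add a multiple of $e$ to make $\eta=1/s$. This does not change $g_i$, $\ell$, $\xi$ or the distance term. The value of $f$ at the new point tends to $\lambda-1$ as $s\to0$. Since $\lambda>1$ is arbitrary, $\inf_\Delta f=0$, and this value is not attained.

*Case 2. Some $Q_i$ has infinite rank.* Its kernel contains no subspace of finite codimension. So we can choose vectors $p_1,p_2,\dots$ outside this kernel such that $p_n$ is orthogonal to $c_i$, $p_j$ and $Q_ip_j$ for all $i$ and all $j<n$.

Scale them so that $\max_i\langle Q_ip_n,p_n\rangle=2$. Then $p_n\in\Delta$. After passing to a subsequence and renumbering the constraints, we may assume that $\langle Q_1p_n,p_n\rangle=2$, and so $g_1(p_n)=0$, for all $n$. Put
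$$\psi_n(x)=\tfrac12\langle Q_1p_n,x\rangle,\qquad\varphi_n(x)=\psi_n(x)+\tfrac12\langle c_1,x\rangle,\qquad x_n=\langle x,p_n\rangle/\|p_n\|.$$

The vectors $Q_1^{1/2}p_n$ are orthogonal and have norm $\sqrt2$. Hence $M=\sup_n\|\varphi_n\|<\infty$, and $\psi_n(x)\to0$ for every $x$. For $x\in\Delta$ we have
$$\langle c_1,x\rangle\le1\qquad\text{and}\qquad\varphi_n(x)\le1. \tag{8}$$
The second inequality follows from $0\ge g_1(x)\ge g_1'(p_n)(x-p_n)=2\varphi_n(x)-2$.

Choose $\delta>0$ with $\delta\|Q_1\|\le\frac14$, and define the continuous cubic function
$$f(x)=\Big(\|x\|^2-\sum_n\varphi_n(x)x_n^2\Big)+\big(-\delta g_1(x)\big)+\sum_n2^{-n}\psi_n(x)^2.$$
By (8) and Bessel's inequality, all three terms are nonnegative on $\Delta$. Also $f(p_n)=2^{-n}$, so $\inf_\Delta f=0$.

Suppose that $f(x)=0$ for some $x\in\Delta$. Then all $\psi_n(x)=0$, so all $\varphi_n(x)\le\frac12$. The first term is then at least $\frac12\|x\|^2$, which forces $x=0$. But $f(0)=\delta>0$. So the infimum is not attained.

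Finally, fix $x\in\Delta$. We have
$$q_x(h)\ge2\|h\|^2-2\sum_n\varphi_n(x)h_n^2-4\sum_n\varphi_n(h)x_nh_n-\tfrac14\|h\|^2.$$
Choose $j$ such that $\varphi_n(x)\le\frac58$ for $n>j$ and $4M(\sum_{n>j}x_n^2)^{1/2}\le\frac14$. Then $q_x(h)\ge\frac14\|h\|^2$ whenever $h_1=\dots=h_j=0$. By Lemma 2.1(b), $q_x$ is Legendre. Thus (i) fails in both cases. ∎

**Theorem 3.5.** *Let $H$ be infinite-dimensional, and let $\Delta\subset H$ be a nonempty closed convex set whose lineality space $L$ has finite codimension. If $\Delta$ is not a polyhedron, then some cubic function is bounded below on $\Delta$ and attains its infimum on every flat of $\Delta$, but not on $\Delta$.*

*Proof.* Put $E=L^\perp$ and $D=\Delta\cap E$. Then $\Delta=D+L$, and $D$ is a finite-dimensional closed convex set that contains no line and is not a polyhedron.

Suppose first that $D$ has finitely many exposed points. These are dense in the set of extreme points, and $D=\operatorname{conv}(\operatorname{ext}D)+0^+D$ [17, Theorems 18.5 and 18.6]. So $D$ is the sum of a polytope and a non-polyhedral closed convex cone. Theorem 1.3 gives a quadratic function on $E$ with a finite, unattained infimum on $D$. Extend it to be constant along $L$.

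Suppose now that $D$ has infinitely many exposed points. We can choose exposed points $p_1,p_2,\dots$ that are the centres of pairwise disjoint open balls $U_n$. Choose affine functions $\ell_n$ with
$$\ell_n(p_n)=0,\qquad\ell_n>0\ \text{ on }D\setminus\{p_n\},\qquad|\ell_n(u)|\le1+\|u\|\ \text{ on }E.$$
By convexity and the compactness of $D\cap\partial U_n$, the number $\eta_n=\inf_{D\setminus U_n}\ell_n$ is positive. Put
$$\varepsilon_n=4^{-n}\min\{1,\eta_n^2\},\qquad\omega_n=\frac{\varepsilon_n}{\ell_n+\varepsilon_n}.$$
Then $0<\omega_n\le1$ on $D$, $\omega_n(p_n)=1$, and $\omega_n\le4^{-n}$ on $D\setminus U_n$.

Choose $\gamma_n\in[0,1]$ successively so that
$$\sup_{D\cap U_n}\sum_{j\le n}\gamma_j\omega_j=1-2^{-n}.$$
This is possible because the supremum is continuous in $\gamma_n$, is at most $\frac13$ for $\gamma_n=0$, and is at least $1$ for $\gamma_n=1$.

Let $G=\sum_j\gamma_j\omega_j$. Then $G\le1-2^{-n}+4^{-n}/3<1$ on $D\cap U_n$, and $G\le\frac13$ on the rest of $D$. So $\sup_DG=1$, and this value is not attained.

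Take an orthonormal sequence $\{e_n\}$ in $L$, and write $y_n=\langle y,e_n\rangle$. The function
$$f(u+y)=\sum_n\Big[(\ell_n(u)+\varepsilon_n)y_n^2-2\sqrt{\gamma_n\varepsilon_n}\,y_n\Big]\qquad(u\in E,\ y\in L)$$
is a continuous cubic function. For $u\in D$, its $n$th term is minimized at $y_n=\sqrt{\gamma_n\varepsilon_n}/(\ell_n(u)+\varepsilon_n)$. These numbers satisfy $y_n^2\le4^{-n}$ for all but at most one $n$. Hence $f$ attains its infimum on $u+L$, with value $-G(u)$. So $\inf_\Delta f=-1$ is not attained. ∎

The following example is covered by Theorem 3.3, although (R) and the Legendre property fail.

**Example 3.1.** Let $H=\mathbb R^2\times L^2(0,1)$ and $\Delta=\{(u,y):u_1,u_2\ge0\}$. For $\lambda\in\mathbb R$, let
$$f(u,y)=u_1(u_1-u_2)^2+\lambda u_1+\int_0^1\big[(u_1+su_2)y(s)^2-2u_1y(s)\big]\,ds.$$
At $u=(0,1)$, the operator $A_x$ is multiplication by $2s$, whose range is not closed.

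If $u_1=0$, the minimum over $y$ is $0$ and is attained at $y=0$. If $u_1>0$, it is attained at $y(s)=u_1/(u_1+su_2)$ and equals
$$\Phi(u)=u_1\big[(u_1-u_2)^2+\lambda-r(u_2/u_1)\big],\qquad r(t)=\frac{\log(1+t)}t,\quad r(0)=1.$$
This function is not semialgebraic, so Theorem 1.2 does not apply to it.

Since $0<r\le1$, the function $\Phi$ is bounded below on every ray of the quadrant that is not parallel to the diagonal. On a ray with $u_2-u_1=\tau$,
$$\Phi(u)=u_1(\tau^2+\lambda-\log2)+O(1).$$
By Theorem 3.3, the problem has a solution if and only if $\lambda\ge\log2$. This includes the limiting case $\lambda=\log2$, where $\Phi$ vanishes on the whole diagonal.

**Example 3.2.** In Theorem 3.3(i), testing rays and flats is not enough. On $\mathbb R_+\times\ell^2$, let
$$f(t,y)=\sum_nn^{-2}(y_n-t)^2-t.$$
The quadratic part is positive on every nonzero direction, so $f$ is bounded below on every ray. Its infimum on the flat $\{t\}\times\ell^2$ is $-t$. Thus $f$ is bounded below on every flat, but not on $\mathbb R_+\times\ell^2$.

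## 4. Conclusion

The Frank–Wolfe and Eaves theorems hold for cubic functions on polyhedra in Hilbert spaces under the closed range condition (R), and in particular for Legendre Hessians (Theorem 3.2). With no such condition, a finite infimum over a polyhedron is still the infimum over a single flat (Theorem 3.3). Within the two classes of sets considered in Theorems 3.4 and 3.5, polyhedrality cannot be weakened. The degree cannot be raised either. On the nonnegative quadrant, $(x_1x_2-1)^2+x_1^2$ is at least $1$ on the boundary and has the unattained infimum $0$, so Theorems 3.1–3.3 all fail in degree four.
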